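\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\E{\mathbb{E}}
\def\Var{{\rm Var}}
\def\cV{\mathcal{V}}
\def\bA{{\bf A}}
\def\bY{{\bf Y}}
\def\bX{{\bf X}}
\def\bG{{\bf G}}
\def\bh{{\bf h}}
\def\bu{{\bf u}}
\def\bv{{\bf v}}
\def\bx{{\bf x}}
\def\by{{\bf y}}
\def\bmu{\boldsymbol{\mu}}
\def\bzeta{\boldsymbol{\zeta}}
\def\bgamma{\boldsymbol{\gamma}}
\def\bGamma{\boldsymbol{\Gamma}}
\def\bSigma{\boldsymbol{\Sigma}}
\def\bDelta{\boldsymbol{\Delta}}

\begin{document}

\begin{center}
{\bf\Large A Short Proof of Asymptotic Normality for\\[3pt]
Subgraph Density Estimators in Noisy Networks}
\end{center}
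\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
When the edges of a network are recorded with unknown rates of error, its
subgraph densities can still be estimated from two or three replicates. Chang,
Kolaczyk and Yao constructed such estimators and proved that they are
asymptotically normal, with an explicit variance. Here we give a short,
self-contained proof of that theorem under weaker conditions. The estimated
error rates are read off from the roots of one quadratic, and an exact identity
for this quadratic linearizes them. The error of the density estimator is shown
to be, to first order, a weighted average of edgewise residuals. The theorem then
follows from the central limit theorem for bounded independent variables. The
argument inverts no Jacobian and uses no expansion over subsets of edges. It also
yields a closed form for the variance previously computed by bootstrap.
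\end{abstract}

\section{Introduction}

Networks are commonly summarized by the densities of small subgraphs, such as
edges, two-stars and triangles. When some edges are missed and others are
recorded spuriously, these summaries inherit the error; see \cite{BKV}.
\cite{CKY}, hereafter CKY, showed how to correct for it. They proved that one
noisy network does not suffice if the error rates are unknown, and they developed
method-of-moments estimators based on replicates. Their main result, Theorem~5,
states that the estimator of an arbitrary subgraph density is asymptotically
normal when one or both of the rates are estimated, and gives its variance.

The original proof rests on a lemma, four propositions and two earlier theorems.
It inverts a different Jacobian for each of three cases. It expands the estimator
over all subsets of the edges of the subgraph, once for the noise and again for
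the estimated rates. The covariances are then evaluated one at a time. Later
treatments that we know of follow this route. \cite{LSK} appeal to it for the
branching factor of a contact network, and \cite{MK} extend its linearization to
dynamic networks by analogous proofs.

Our contribution is a simpler proof, built on two observations. First, the moment
equations say that a certain linear functional vanishes on the multiples of a
quadratic. This gives the existence, uniqueness and linearization of the rate
estimators in all three cases together. Second, the density estimator is the
average of a function on the finite set $\{0,1\}^k$, where $k$ is the number of
vertex pairs in the subgraph. Such functions form a space of fixed dimension, so
substituting estimated rates needs only a first-order Taylor approximation. The
whole variance is then expressed through one gradient and one $3\times3$
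covariance function.

The tools themselves are classical. Locating the atoms of a mixture at the roots
of a polynomial is Prony's method; see \cite{Lindsay}, and \cite{Blischke} for
moment estimation in a mixture of two binomials. Lemma~\ref{la:1} is the
projection argument of \cite{Hoeffding}, applied to subgraph counts by \cite{NW}.
The count of overlapping copies behind it also underlies Propositions~2 and~3 of
CKY. With known rates, the polynomial form of the estimator and a bound on its
nonlinear part are used in work on privacy (e.g., \citealp{CP}). Separating the
effect of an estimated parameter into a centered term and a shift of the mean
follows \cite{Randles}. We prove every step that we take from these sources.

Section~2 sets out the model. Section~3 treats the error rates, and Section~4
states the main theorem. Section~5 contains a brief discussion. The Appendix
matches our constants with those printed in CKY, and the proofs are given in the
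supplementary material that follows it.

\section{Notation, assumptions, and problem statement}

\subsection{Noisy networks}

Consider a graph on $p$ vertices, and let $e$ range over its $N=p(p-1)/2$
unordered pairs of vertices. The graph is a nonrandom vector
$\bA=(A_e)\in\{0,1\}^N$, with edge density $\delta=N^{-1}\sum_eA_e$. A non-edge
is recorded as an edge with probability $\alpha$, and an edge is missed with
probability $\beta$. Put
\[
a=\alpha\,,\qquad b=1-\beta\,,\qquad \kappa=b-a\,,\qquad \mu_e=a+\kappa A_e\,.
\]

\begin{assumption}\label{as:1}
We have $\alpha,\beta\ge0$ and $\alpha+\beta<1$. The variables $Y_e^{(r)}$, for
all pairs $e$ and $r=1,2,3$, are independent, and $Y_e^{(r)}$ is Bernoulli with
mean $\mu_e$.
\end{assumption}

We write $Y_e=Y_e^{(1)}$, $\bY=(Y_e)$ and $\bmu=(\mu_e)$. Limits are taken as
$p\to\infty$, and $\bA$, $\alpha$ and $\beta$ may depend on $p$. Given estimators
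$(\tilde\alpha,\tilde\beta)$, we set $\tilde a=\tilde\alpha$,
$\tilde b=1-\tilde\beta$, $\tilde\kappa=\tilde b-\tilde a$ and
$\tilde\mu_e=\tilde a+\tilde\kappa A_e$. A scalar added to a vector is added to
each coordinate.

\subsection{Subgraph density}

Fix $k\ge1$ and $\tau_1,\ldots,\tau_k\in\{0,1\}$. The possible positions of the
subgraph form a nonempty set $\cV$ of tuples $\bv=(i_1,i_1',\ldots,i_k,i_k')$, in
each of which the $k$ pairs $v_\ell=\{i_\ell,i_\ell'\}$ are distinct. We write
$e\in\bv$ if $e$ is one of these pairs. For $\bx\in\mathbb{R}^N$, let
$\bx_\bv=(x_{v_1},\ldots,x_{v_k})$ and
\[
F(\bx)=\frac1{|\cV|}\sum_{\bv\in\cV}f(\bx_\bv)\,,\qquad
f(t_1,\ldots,t_k)=\prod_{\ell=1}^kt_\ell^{\tau_\ell}(1-t_\ell)^{1-\tau_\ell}\,.
\]
Both polynomials are affine in each variable separately. The subgraph density and
the estimator of CKY are
\[
C_\cV=F(\bA)\qquad\text{and}\qquad
\widehat C_\cV=F\{(\bY-\tilde a)/\tilde\kappa\}\,.
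\]
For $s=1,2$, let $\rho_s$ be the largest fraction of the tuples in $\cV$ that
contain $s$ given distinct pairs.

\begin{assumption}\label{as:2}
$\rho_1=O(N^{-1})$ and $\rho_2=o(N^{-1})$.
\end{assumption}

\begin{remark}\label{rk:1}
Assumption~\ref{as:2} holds for every fixed subgraph, because its index set is
invariant under permutations of the vertices. A pair has $N$ images under these
permutations, and a set of two pairs has at least $\binom p3$ images when
$p\ge5$. Double counting gives $\rho_1=k/N$ and $\rho_2\le\binom k2/\binom p3$.
\end{remark}

\begin{remark}\label{rk:2}
CKY state their conditions through $\aleph(s)$, the largest number of tuples in
$\cV$ that agree in $k-s$ prescribed positions $(i_\ell,i_\ell')$. With
$\aleph=\max_{1\le s<k}\aleph(s)$, they require, among other things, that
$\aleph/|\cV|\asymp N^{-1}$ and $\aleph(s)=o(\aleph)$ for $1\le s\le k-2$. Since
$\rho_s\le(2k)^s\aleph(k-s)/|\cV|$, this implies Assumption~\ref{as:2} for
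$k\ge3$, even if $\cV$ is not invariant. For $k=2$ the second requirement is
empty, and their proof uses it tacitly for $s=0$, with $\aleph(0)=1$. That
condition holds for every subgraph, and it again implies Assumption~\ref{as:2}.
\end{remark}

\section{Inference for edge density and error rates}

For $r=1,2,3$, define
\[
X_{e,r}=\frac1r\,I\big(Y_e^{(1)}+\cdots+Y_e^{(r)}=1\big)\,,\qquad
m_r(x)=x(1-x)^{r-1}\,,
\]
so that $\E X_{e,r}=m_r(\mu_e)$. Let $\bX_e=(X_{e,1},X_{e,2},X_{e,3})^\T$,
$\hat\bu=N^{-1}\sum_e\bX_e$ and $\bu=\E\hat\bu$. The entries of $\hat\bu$ are the
three sample moments of CKY. Indeed $X_{e,1}=Y_e$ and $2X_{e,2}=|Y_e^{(2)}-Y_e|$,
while $3X_{e,3}$ indicates that $Y_e^{(3)}-2Y_e^{(2)}+Y_e\in\{1,-2\}$.

Let $d\in\{1,2\}$ be the number of unknown rates. The estimators are the real
solution, with $\tilde a<\tilde b$, of
\begin{equation}\label{eq:mom}
\hat u_r=(1-\tilde\delta)\,m_r(\tilde a)+\tilde\delta\,m_r(\tilde b)\,,
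\qquad r=1,\ldots,d+1\,,
\end{equation}
where a known rate is held at its true value. They may be defined arbitrarily if
there is no unique solution. Only $d+1$ replicates need be observed. The
following three cases are those of CKY.

\begin{assumption}\label{as:3}
For a constant $c>0$, either (i) only $\alpha$ is known and $\delta\kappa^2\ge c$,
or (ii) only $\beta$ is known and $(1-\delta)\kappa^2\ge c$, or (iii) neither is
known and $\delta(1-\delta)\kappa^4\ge c$.
\end{assumption}

Define the polynomials
\[
g_\alpha(x)=\frac{(x-a)(b-x)^d}{(1-\delta)\kappa^d}\,,\qquad
g_\beta(x)=\frac{(x-a)^d(b-x)}{\delta\kappa^d}\,,
\]
except that the polynomial of a known rate is zero. Expand them in the basis
$1,m_1,m_2,m_3$, and let $\bG$ be the $2\times3$ matrix whose rows hold their
coefficients on $m_1,m_2,m_3$. Under Assumption~\ref{as:3}, $\kappa$ and the
denominators in use are at least $c$, so $\bG$ is bounded.

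\begin{proposition}\label{pn:1}
Under Assumptions {\rm\ref{as:1}} and {\rm\ref{as:3}}, with probability tending
to one \eqref{eq:mom} has a unique solution with $\tilde a<\tilde b$, and
\[
(\tilde\alpha-\alpha,\tilde\beta-\beta)^\T
=\bG(\hat\bu-\bu)+O_p(N^{-1})=O_p(N^{-1/2})\,.
\]
\end{proposition}

\section{Inference for higher-order subgraph densities}

\subsection{Linear approximation with known or estimated error rates}

Write $\partial_e=\partial/\partial x_e$, and give the pair $e$ the weight
\[
K_e=N\kappa^{-1}\,\partial_eF(\bA)\,.
\]
As $|\partial_eF(\bA)|\le\rho_1$, these weights are uniformly bounded under the
conditions below.

\begin{proposition}\label{pn:2}
Let Assumptions {\rm\ref{as:1}} and {\rm\ref{as:2}} hold, with $\kappa$ bounded
away from zero. For any estimators such that
$|\tilde\alpha-\alpha|+|\tilde\beta-\beta|=O_p(N^{-1/2})$,
\[
\widehat C_\cV-C_\cV=\frac1N\sum_eK_e(Y_e-\tilde\mu_e)+o_p(N^{-1/2})\,.
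\]
\end{proposition}

The estimators here may depend on $\bY$ in any way. Known rates are the special
case $\tilde\mu_e=\mu_e$.

\subsection{Asymptotic normality with unknown error rates}

Let $\bGamma(x)$ be the symmetric $3\times3$ matrix with entries
\[
\Gamma_{rs}(x)=m_s(x)\{1/s-m_r(x)\}\,,\qquad r\le s\,,
\]
and let $\bgamma(x)$ be its first column. Define
\begin{align*}
\sigma_p^2&=\frac1N\sum_eK_e^2\mu_e(1-\mu_e)\,,&
\bDelta&=(\Delta_\alpha,\Delta_\beta)=\frac1N\sum_eK_e\,(A_e-1,\;A_e)\,,\\
\bSigma&=(1-\delta)\bGamma(a)+\delta\bGamma(b)\,,&
\bh&=2\{\Delta_\beta\bgamma(b)-\Delta_\alpha\bgamma(a)\}\,.
\end{align*}
The Appendix verifies that $K_e$, $\bDelta$, $\bG$, $\bSigma$ and $\bh$ equal the
quantities of the same names in CKY.

\begin{theorem}[CKY, Theorem 5]\label{tm:1}
Let Assumptions {\rm\ref{as:1}--\ref{as:3}} hold, and let the rates be estimated
by \eqref{eq:mom}. Then
\begin{equation}\label{eq:lin}
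\sqrt N(\widehat C_\cV-C_\cV)=\frac1{\sqrt N}\sum_e(\xi_e-\E\xi_e)+o_p(1)\,,
\qquad \xi_e=K_eY_e+\bDelta\bG\bX_e\,,
\end{equation}
and the leading term has variance
\[
\phi_p^2=\sigma_p^2+\bDelta\bG\bSigma\bG^\T\bDelta^\T+\bh^\T\bG^\T\bDelta^\T\,.
\]
If $\phi_p^2\to\phi_\cV^2$, then
$\sqrt N(\widehat C_\cV-C_\cV)\rightarrow_d\mathcal N(0,\phi_\cV^2)$.
\end{theorem}

\begin{remark}
Convergence of the variance is implicit in the statement of CKY. By
Remarks~\ref{rk:1} and~\ref{rk:2}, Theorem~\ref{tm:1} therefore contains all
three cases of their theorem. We do not use their Assumption~2(ii), which asks
that the numbers of tuples through different pairs be comparable. Nor do we use
their separate conditions $N\delta\to\infty$ and $N(1-\delta)\to\infty$.
\end{remark}

\subsection{Joint inference and variance estimation}

The expansions in Proposition~\ref{pn:1} and \eqref{eq:lin} are sums of bounded
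terms, independent across pairs. By the Cram\'er--Wold device, the estimators of
the rates and of any fixed number of densities are thus jointly asymptotically
normal whenever the covariance matrix of the leading terms converges. For the
subgraph consisting of one edge, the first equation in \eqref{eq:mom} gives
$\widehat C_\cV=\tilde\delta$. This recovers the asymptotic normality in
Theorems~2 and~3 of CKY.

CKY estimate the term $\sigma_p^2$ by a bootstrap. The next result, which is not
needed for Theorem~\ref{tm:1}, estimates it directly. Put
$\widehat K_e=N\tilde\kappa^{-1}(\partial_eF)\{(\bY-\tilde a)/\tilde\kappa\}$ and
\[
\hat\sigma^2=\frac1N\sum_e\widehat K_e^2
\big\{\tilde\alpha(1-\tilde\beta)+(\tilde\beta-\tilde\alpha)Y_e\big\}\,.
\]

\begin{proposition}\label{pn:3}
Under the conditions of Proposition {\rm\ref{pn:2}},
$\hat\sigma^2=\sigma_p^2+o_p(1)$.
\end{proposition}

\begin{remark}
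The factor in braces is taken from CKY. With known rates, their bootstrap
statistic is $N^{-1/2}\sum_e\widehat K_eW_e$, where, given $\bY$, the $W_e$ are
independent, centered, bounded by one, and have that factor as their variance.
Its conditional variance is therefore exactly $\hat\sigma^2$. If
$\sigma_p^2\to\sigma^2>0$, Proposition~\ref{pn:3} and the Berry--Esseen
inequality show that its conditional distribution function converges uniformly,
in probability, to that of $\mathcal N(0,\sigma^2)$. By Proposition~\ref{pn:2},
$\sqrt N(\widehat C_\cV-C_\cV)$ has the same limit. This proves their Theorem~4
when the limit is nondegenerate.
\end{remark}

\section{Discussion}

The subgraph affects the limit law only through the gradient of $F$ at the true
network. The weights $K_e$ rescale this gradient, and $\bDelta$ records their
totals over non-edges and over edges. The vector $\bh$, which has the longest
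expression in CKY, is a linear function of those two totals.

Propositions~\ref{pn:1} and~\ref{pn:2} are proved independently of each other. If
the rates are estimated differently, for instance from more replicates, only the
first has to be replaced. Like the original theorem, however, our result concerns
fluctuations of order $N^{-1/2}$. In a sparse network the weights may be small,
and the nonlinear terms may dominate. We have not addressed that regime.

\section*{Appendix}

This appendix only translates notation: it converts our constants to the form
printed in CKY. Their symbols are $\kappa_1=\alpha(1-\alpha)$,
$\kappa_2=\beta(1-\beta)$, $\kappa_3=\kappa$ and $\kappa_4=\beta-\alpha$.

The entries of $\bG$ in the three cases are read from
\begin{align*}
(x-a)(b-x)&=-ab+\kappa^{-1}(\kappa_1-\kappa_2)m_1+m_2\,,\\
(x-a)(b-x)^2&=-ab^2+\{(1-2\beta)\alpha+\beta^2\}m_1+(\alpha-2\beta)m_2+m_3\,,\\
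(x-a)^2(b-x)&=a^2b-\{(1-2\alpha)\beta+\alpha^2\}m_1+(\beta-2\alpha+1)m_2-m_3\,.
\end{align*}
The entries of $\bSigma$ follow on inserting
$(m_1,m_2,m_3)=(\alpha,\kappa_1,(1-\alpha)\kappa_1)$ at $x=a$, and
$(1-\beta,\kappa_2,\beta\kappa_2)$ at $x=b$.

Let $C_j$ be the density $C_\cV$ with $\tau_j$ replaced by $1$, and let $D_j$ be
$C_\cV$ with the $j$-th factor of $f$ deleted. CKY write $\kappa^{k-1}D_j$ as
$|\cV|^{-1}\sum_\bv\prod_{\ell\ne j}\E\varphi_\ell(Y_{v_\ell})$, where
$\varphi_\ell(x)=(x-a)^{\tau_\ell}(b-x)^{1-\tau_\ell}$. By the product rule, for
any $\bx$,
\[
\frac\kappa N\sum_eK_ex_e=\sum_{j=1}^k\frac{(-1)^{1-\tau_j}}{|\cV|}
\sum_{\bv\in\cV}x_{v_j}\prod_{\ell\ne j}
A_{v_\ell}^{\tau_\ell}(1-A_{v_\ell})^{1-\tau_\ell}\,.
\]
Taking $\bx=\bY-\bmu$ identifies $N^{-1/2}\sum_eK_e(Y_e-\mu_e)$ with their
$S_\cV$, so that their $\sigma_\cV^2$ is $\lim\sigma_p^2$. Taking $x_e=A_e$ and
$x_e=1$ gives
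\[
\kappa\Delta_\beta=\sum_j(-1)^{1-\tau_j}C_j\,,\qquad
\kappa(\Delta_\beta-\Delta_\alpha)=\sum_j(-1)^{1-\tau_j}D_j\,.
\]
Now $C_j=C_\cV$ if $\tau_j=1$, and $C_j=D_j-C_\cV$ otherwise. Hence
\begin{gather*}
\kappa\Delta_\alpha=kC_\cV-\sum_{j:\tau_j=1}D_j\,,\qquad
\kappa\Delta_\beta=kC_\cV-\sum_{j:\tau_j=0}D_j\,,\\
\bh=2\,\frac{\bgamma(b)-\bgamma(a)}{b-a}\sum_j(-1)^{1-\tau_j}C_j
+\frac{2\bgamma(a)}\kappa\sum_j(-1)^{1-\tau_j}D_j\,.
\end{gather*}
These are their $\Delta_{\alpha,\cV}$, $\Delta_{\beta,\cV}$ and $\bh_\cV$. For the
last, note that
\[
6\bgamma(a)^\T=\{6\kappa_1,\;3\kappa_1(1-2\alpha),\;
2\kappa_1(1-\alpha)(1-3\alpha)\}\,,
\]
and that $s\{\gamma_s(b)-\gamma_s(a)\}/(b-a)$ equals, for $s=1,2,3$ in turn,
\begin{gather*}
1-a-b=\kappa_4\,,\\
1-3(a+b)+2(a^2+ab+b^2)=\kappa_4^2-\kappa_1-\kappa_2\,,\\
\begin{aligned}
&1-5(a+b)+7(a^2+ab+b^2)-3(a+b)(a^2+b^2)\\
&\qquad=\kappa_4(-6\alpha\beta+3\kappa_3^2-4\kappa_3)
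+(1-\alpha)(\beta-2\alpha)\,.
\end{aligned}
\end{gather*}

\bigskip
\begin{center}
{\bf\Large Supplementary Material}
\end{center}
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}

\subsection*{Proof of Proposition \ref{pn:1}}

On the polynomials $P$ of degree at most $d+1$, define linear functionals $L$ and
$\hat L$ by
\[
LP=(1-\delta)P(a)+\delta P(b)\,,\qquad \hat L1=1\,,\qquad \hat Lm_r=\hat u_r\,.
\]
Orders of magnitude for polynomials and functionals refer to their coefficients.
Since $L1=1$ and $Lm_r=u_r$, Chebyshev's inequality gives
$\hat L-L=O_p(N^{-1/2})$. Put
\[
q(x)=(x-a)(b-x)\,,\qquad \tilde q(x)=(x-\tilde a)(\tilde b-x)\,.
\]
The equations \eqref{eq:mom} say that $\hat L$ is a linear combination of the
evaluations at $\tilde a$ and $\tilde b$; the weights are then unique, and they
sum to $\hat L1=1$. This holds if and only if $\hat L$ vanishes on the common
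kernel of the two evaluations, that is,
\begin{equation}\label{eq:orth}
\hat L(\tilde qw)=0\quad\text{for every polynomial $w$ of degree less than $d$}\,.
\end{equation}

In cases (i), (ii) and (iii), \eqref{eq:orth} is a square linear system for
$\tilde b$, for $\tilde a$, and for $(\tilde a+\tilde b,\tilde a\tilde b)$,
respectively. With $L$ in place of $\hat L$, the system is solved by
$\tilde q=q$, and up to sign its determinant is
\[
L(x-a)=\delta\kappa\,,\qquad L(b-x)=(1-\delta)\kappa\,,\qquad
L(x^2)-(Lx)^2=\delta(1-\delta)\kappa^2\,,
\]
respectively. This is at least $c$. Hence, with probability tending to one,
\eqref{eq:orth} has a unique solution, and $\tilde q-q=O_p(N^{-1/2})$. The roots
of $q$ are $\kappa\ge c$ apart. By the quadratic formula, $\tilde q$ has real
roots $\tilde a<\tilde b$ with probability tending to one, and they lie within
$O_p(N^{-1/2})$ of $a$ and $b$.

From \eqref{eq:orth} we have the exact identity
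\[
(\hat L-L)(\tilde qw)=-L(\tilde qw)
=(1-\delta)w(a)(\tilde b-a)(\tilde\alpha-\alpha)
+\delta w(b)(b-\tilde a)(\tilde\beta-\beta)\,.
\]
For bounded $w$, we may replace $\tilde q$ on the far left by $q$, and
$\tilde b-a$ and $b-\tilde a$ by $\kappa$, with an error $O_p(N^{-1})$. If
$\alpha$ is unknown, take $w=(b-x)^{d-1}$. The last term vanishes, since
$w(b)=0$ when $d=2$ and $\tilde\beta=\beta$ when $d=1$. Thus
$\tilde\alpha-\alpha=(\hat L-L)g_\alpha+O_p(N^{-1})$. If $\beta$ is unknown,
$w=(x-a)^{d-1}$ gives $\tilde\beta-\beta=(\hat L-L)g_\beta+O_p(N^{-1})$ in the
same way. By the definition of $\bG$, the leading terms are the entries of
$\bG(\hat\bu-\bu)$. $\hfill\Box$

\subsection*{A projection lemma}

For a nonrandom function $\psi:\{0,1\}^k\to\mathbb R$, let
\[
U(\psi)=\frac1{|\cV|}\sum_{\bv\in\cV}T_\bv\,,\qquad
T_\bv=\psi(\bY_\bv)-\E\psi(\bY_\bv)\,.
\]

\begin{lemma}\label{la:1}
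Let Assumptions {\rm\ref{as:1}} and {\rm\ref{as:2}} hold, and let $\psi$ be
bounded uniformly in $p$. Then $U(\psi)=O_p(N^{-1/2})$ and
$U(\psi)=\sum_e\E\{U(\psi)\mid Y_e\}+o_p(N^{-1/2})$.
\end{lemma}

\noindent{\it Proof.}
The variables $T_\bv$ and $T_{\bv'}$ are independent unless $\bv$ and $\bv'$
share a pair. For each $\bv$, this happens for a fraction at most $k\rho_1$ of
the $\bv'$. Hence $\E\{U(\psi)^2\}=O(\rho_1)$.

The remainder in the second claim is the average of the bounded variables
$R_\bv=T_\bv-\sum_{e\in\bv}\E(T_\bv\mid Y_e)$, which satisfy
$\E(R_\bv\mid Y_e)=0$ for every $e$. If $\bv$ and $\bv'$ share no pair except
possibly $e$, then $R_\bv$ and $R_{\bv'}$ are independent given $Y_e$, so
$\E(R_\bv R_{\bv'})=0$. For each $\bv$, a fraction at most $k^2\rho_2$ of the
$\bv'$ share two or more pairs with it. The remainder therefore has second moment
$O(\rho_2)=o(N^{-1})$. $\hfill\Box$

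\subsection*{Proof of Proposition \ref{pn:2}}

By linearity, $U(\psi)=\sum_{\by\in\{0,1\}^k}\psi(\by)U(1_\by)$, where $1_\by$ is
the indicator of the point $\by$. We use this formula to define $U(\psi)$ for
random $\psi$ as well. Since $f$ is affine in each variable and the entries of
$\bY_\bv$ are independent,
\begin{equation}\label{eq:affine}
U\{\by\mapsto f(s\by+t)\}=F(s\bY+t)-F(s\bmu+t)\,.
\end{equation}
For every outcome this holds for all real $s$ and $t$, so random values may be
inserted. Let $\psi(\by)=f\{(\by-a)/\kappa\}$ and
$\tilde\psi(\by)=f\{(\by-\tilde a)/\tilde\kappa\}$. Then \eqref{eq:affine} gives
\begin{equation}\label{eq:split}
\widehat C_\cV-C_\cV=U(\tilde\psi)+\{F(\bA+\bzeta)-F(\bA)\}\,,\qquad
\zeta_e=(\mu_e-\tilde\mu_e)/\tilde\kappa\,.
\end{equation}

The difference $U(\tilde\psi)-U(\psi)$ is a sum of $2^k$ products
$\{\tilde\psi(\by)-\psi(\by)\}U(1_\by)$. Both factors are $O_p(N^{-1/2})$, the
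second by Lemma~\ref{la:1}, so the difference is $O_p(N^{-1})$. Next,
$U(\psi)=F\{(\bY-a)/\kappa\}-F(\bA)$. Conditioning on $Y_e$ replaces each other
coordinate of $(\bY-a)/\kappa$ by its mean, which is the corresponding coordinate
of $\bA$. Hence $\E\{U(\psi)\mid Y_e\}=\partial_eF(\bA)(Y_e-\mu_e)/\kappa$, and
Lemma~\ref{la:1} yields
\[
U(\tilde\psi)=\frac1N\sum_eK_e(Y_e-\mu_e)+o_p(N^{-1/2})\,.
\]

For the other term of \eqref{eq:split}, note that
\begin{equation}\label{eq:mu}
\mu_e-\tilde\mu_e=(A_e-1)(\tilde\alpha-\alpha)+A_e(\tilde\beta-\beta)\,.
\end{equation}
So, uniformly in $e$, we have
$\zeta_e=(\mu_e-\tilde\mu_e)/\kappa+O_p(N^{-1})=O_p(N^{-1/2})$. Apply Taylor's
formula to the fixed polynomial $f$ at each $\bA_\bv$, and average over $\bv$:
\[
F(\bA+\bzeta)-F(\bA)=\sum_e\partial_eF(\bA)\zeta_e+O_p(N^{-1})
=\frac1N\sum_eK_e(\mu_e-\tilde\mu_e)+O_p(N^{-1})\,.
\]
Adding the two terms proves the proposition. $\hfill\Box$

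\subsection*{Proof of Theorem \ref{tm:1}}

By \eqref{eq:mu} and Proposition~\ref{pn:1},
$N^{-1}\sum_eK_e(\mu_e-\tilde\mu_e)=\bDelta\bG(\hat\bu-\bu)+O_p(N^{-1})$.
Proposition~\ref{pn:2} now gives \eqref{eq:lin}.

For $r\le s$, the product $X_{e,r}X_{e,s}$ is $1/(rs)$ if exactly one of the
first $s$ replicates equals $1$ and it is among the first $r$. Otherwise the
product is zero. The event has probability $r\,m_s(\mu_e)$, so
$\Var(\bX_e)=\bGamma(\mu_e)$. As $Y_e=X_{e,1}$,
\[
\Var(\xi_e)=K_e^2\mu_e(1-\mu_e)+\bDelta\bG\bGamma(\mu_e)\bG^\T\bDelta^\T
+2K_e\bgamma(\mu_e)^\T\bG^\T\bDelta^\T\,.
\]
Since $\mu_e=a$ on non-edges and $\mu_e=b$ on edges, the average over $e$ is
$\phi_p^2$. The $\xi_e$ are independent and uniformly bounded. The limit law
follows from Lindeberg's central limit theorem if $\phi_\cV^2>0$, and from
Chebyshev's inequality if $\phi_\cV^2=0$. $\hfill\Box$

\subsection*{Proof of Proposition \ref{pn:3}}

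The polynomial $|\cV|\,\partial_eF(\bx)$ has one term for each $\bv\ni e$, and so
at most $\rho_1|\cV|$ terms. Up to sign, each is a product of $k-1$ factors
$x_{e'}$ or $1-x_{e'}$ with distinct $e'\ne e$. Replacing the estimated rates by
the true ones therefore changes the $\widehat K_e$ uniformly by $O_p(N^{-1/2})$,
and leaves them uniformly bounded. So we may take the rates to be known, in which
case $\E\widehat K_e=K_e$.

The terms of $\widehat K_e$ indexed by $\bv$ and $\bv'$ are independent unless
these tuples share a second pair. Thus
$\Var(\widehat K_e)=O(N^2\rho_1\rho_2)=o(1)$ uniformly in $e$. Replacing
$\widehat K_e^2$ by $K_e^2$ then changes $\hat\sigma^2$ by $o(1)$ in $L^1$. What
remains is an average of $N$ bounded independent variables. Its mean is
$\sigma_p^2$, because
\[
\alpha(1-\beta)+(\beta-\alpha)\mu_e-\mu_e(1-\mu_e)=(\mu_e-a)(\mu_e-b)=0\,.
\]
Chebyshev's inequality finishes the proof. $\hfill\Box$

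\begin{thebibliography}{99}

\bibitem[Balachandran et~al.(2017)]{BKV}
Balachandran, P., Kolaczyk, E.~D. and Viles, W. (2017).
On the propagation of low-rate measurement error to subgraph counts in large
networks. {\it Journal of Machine Learning Research}, 18. arXiv:1409.5640.

\bibitem[Blischke(1962)]{Blischke}
Blischke, W.~R. (1962).
Moment estimators for the parameters of a mixture of two binomial distributions.
{\it Annals of Mathematical Statistics}, 33, 444--454.

\bibitem[Chang et~al.(2022)]{CKY}
Chang, J., Kolaczyk, E.~D. and Yao, Q. (2022).
Estimation of subgraph densities in noisy networks.
{\it Journal of the American Statistical Association}, 117, 361--374.
arXiv:1803.02488.

\bibitem[Chen and Peng(2026)]{CP}
Chen, X. and Peng, P. (2026).
The power of interaction in locally edge-private subgraph counting.
arXiv:2611.05038.

\bibitem[Hoeffding(1948)]{Hoeffding}
Hoeffding, W. (1948).
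A class of statistics with asymptotically normal distribution.
{\it Annals of Mathematical Statistics}, 19, 293--325.

\bibitem[Li et~al.(2020)]{LSK}
Li, W., Sussman, D.~L. and Kolaczyk, E.~D. (2020).
Estimation of the epidemic branching factor in noisy contact networks.
arXiv:2002.05763.

\bibitem[Lindsay(1989)]{Lindsay}
Lindsay, B.~G. (1989).
Moment matrices: applications in mixtures.
{\it Annals of Statistics}, 17, 722--740.

\bibitem[MacDonald and Kolaczyk(2026)]{MK}
MacDonald, P.~W. and Kolaczyk, E.~D. (2026).
Inference for subgraph densities in noisy dynamic networks.
arXiv:2608.05407.

\bibitem[Nowicki and Wierman(1988)]{NW}
Nowicki, K. and Wierman, J.~C. (1988).
Subgraph counts in random graphs using incomplete U-statistics methods.
{\it Discrete Mathematics}, 72, 299--310.

\bibitem[Randles(1982)]{Randles}
Randles, R.~H. (1982).
On the asymptotic normality of statistics with estimated parameters.
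{\it Annals of Statistics}, 10, 462--474.

\end{thebibliography}

\end{document}
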